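# The Exact Proximity Bound for Local Minimizers of M₂-convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

An M₂-convex function is a sum $f=f_1+f_2$ of two M-convex functions on $\mathbf Z^n$. Murota and Tamura proved that a point whose exchange graph with step length $\alpha$ has no negative cycle lies within $\ell_\infty$-distance $\frac{n^2}{2}(\alpha-1)$ of a minimizer. Their hypothesis refers to the two summands. For a point that is only known to be a local minimizer of $f$ with step length $\alpha$, the available bound was the superexponential one for integrally convex functions. We prove that, for $n\ge2$, the bound $(\lfloor (n-1)^2/4\rfloor+1)(\alpha-1)$ holds under a single condition implied by each of these two hypotheses. For every $n\ge2$ and every positive integer $\alpha$, the bound is attained at a point satisfying both hypotheses.

## 1 Introduction

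Scaling algorithms for discrete optimization first search with a long step $\alpha$ and then shorten the step. Their analysis rests on a proximity theorem, which bounds the distance from a point that is optimal for long steps to a true minimizer (see [2] for separable convex problems). For L-convex and M-convex functions of $n$ variables, the best $\ell_\infty$-bound is $(n-1)(\alpha-1)$ [5, 6, 11].

This paper concerns M₂-convex functions, that is, sums $f=f_1+f_2$ of two M-convex functions. Their minimization includes weighted polymatroid intersection and is equivalent to the M-convex submodular flow problem, for which a capacity scaling algorithm is given in [4]. Minimizers of $f$ have two standard characterizations. Replacing the unit step by $\alpha$ turns them into two conditions on a point $x^\alpha\in\operatorname{dom}f$.

**Cycle condition:** There is no cycle of negative total cost formed by exchanges of size $\alpha$ evaluated alternately in $f_1$ and $f_2$. Each exchange is evaluated separately at $x^\alpha$.

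**Local minimality:** $f(x^\alpha)\le f(x^\alpha+\alpha d)$ for all $d\in\{-1,0,1\}^n$.

The conditions are equivalent for $\alpha=1$. For $\alpha\ge2$, neither implies the other in general (Remark 2.3). The first can be tested in polynomial time when $f_1$ and $f_2$ are given. The second involves only the values of $f$.

Under the cycle condition, Murota and Tamura [11] obtained the bound $\frac{n^2}{2}(\alpha-1)$, together with examples at distance $\frac{(n-2)^2}{4}(\alpha-1)$. They also asked for good bounds under local minimality in the larger class of integrally convex functions of Favati and Tardella [1]. Moriguchi, Murota, Tamura and Tardella [7] proved a bound for that class whose coefficient is superexponential in $n$ and at most $(n+1)!/2^{n-1}$. They further observed that the examples of [11] are locally minimal. To our knowledge, these are the best published bounds for M₂-convex functions under the respective conditions; see the survey [12, Section 4.3].

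For $n\ge 2$ put
$$c_n=\left\lfloor \frac{(n-1)^2}{4}\right\rfloor+1 .$$
We prove the following for M₂-convex functions of $n\ge2$ variables and all positive integers $\alpha$.

- If $x^\alpha$ is locally minimal, then some minimizer $x^*$ satisfies $\|x^*-x^\alpha\|_\infty\le c_n(\alpha-1)$.
- The same conclusion holds under the cycle condition. More generally, it holds if no cycle both has negative cost and decreases $f$ when all its exchanges are performed together.
- The bound $c_n(\alpha-1)$ cannot be lowered, even if both conditions are assumed.

Thus the M₂-proximity theorem of [11] is strengthened in its hypothesis and in its conclusion.

The proof in [11] starts from a potential that makes $x^\alpha$ locally minimal for each summand. Such a potential exists only under the cycle condition, so a different argument is needed here. Our main tool, Lemma 3.2, gives a condition under which several exchanges of size $\alpha$ can be performed simultaneously. It plays the role that the unique-min lemma [9] plays for unit steps.

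Section 2 gives the definitions, the theorems and the examples. Section 3 proves the theorems.

## 2 Definitions, Local Conditions and Proximity Theorems

Throughout, $V$ is a finite set with $n=|V|\ge2$, and $\alpha$ is a positive integer. The unit vector of $v\in V$ is $\chi_v$. For $x\in\mathbf Z^V$ and $S\subseteq V$ we write $x(S)=\sum_{v\in S}x(v)$. The sets of positive and negative coordinates of $x$ are $\operatorname{supp}^+(x)$ and $\operatorname{supp}^-(x)$. We denote by $B(x,y)$ the set of integer vectors that lie between $x$ and $y$ in every coordinate. For a real number $t$, put $t^+=\max\{t,0\}$.

### 2.1 M-convex Functions

For $g:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$, let $\operatorname{dom}g$ be the set on which $g$ is finite. The function $g$ is *M-convex* if $\operatorname{dom}g\ne\emptyset$ and the following exchange axiom holds.

**(M-EXC)** For all $x,y\in\operatorname{dom}g$ and $u\in\operatorname{supp}^+(x-y)$, some $a\in\operatorname{supp}^-(x-y)$ satisfies
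$$g(x)+g(y)\ge g(x-\chi_u+\chi_a)+g(y+\chi_u-\chi_a).$$

A set is M-convex if its indicator function is M-convex. We use the following standard facts [10]. The sum $x(V)$ is constant on $\operatorname{dom}g$. M-convexity is preserved by integer translation, by the reflection $x\mapsto-x$, by addition of an affine function, and by restriction to an integer box that meets the domain. A Minkowski sum of M-convex sets is M-convex.

We also need two theorems of Murota. For $p\in\mathbf R^V$ write $g[p](x)=g(x)+\langle p,x\rangle$.

**Theorem 2.1** (convex extensibility, [8, 10]) *Let $g$ be M-convex with finite domain, and put $\Phi(p)=\max_{z\in\operatorname{dom}g}\{\langle p,z\rangle-g(z)\}$. Then*
$$g(x)=\sup_{p\in\mathbf R^V}\{\langle p,x\rangle-\Phi(p)\}\qquad(x\in\mathbf Z^V).$$

**Theorem 2.2** (M-convex intersection theorem, [8, 10]) *Let $f_1,f_2$ be M-convex, and let $y\in\operatorname{dom}f_1\cap\operatorname{dom}f_2$ minimize $f_1+f_2$. Then there is $q\in\mathbf R^V$ such that $y$ minimizes both $f_1[-q]$ and $f_2[+q]$.*

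### 2.2 Local Conditions for M₂-convex Functions

Let $f=f_1+f_2$, where $f_1,f_2$ are M-convex, and let $x\in\operatorname{dom}f$. A *cycle* is a sequence $C=(u_1,w_1,\dots,u_k,w_k)$ of $2k$ distinct elements of $V$ with $k\ge1$. We put $u_{k+1}=u_1$. The *direction* and the *length* of $C$ are
$$d_C=\sum_{i=1}^k(\chi_{w_i}-\chi_{u_i}),$$
$$L(C)=\sum_{i=1}^k\bigl(f_1(x+\alpha\chi_{w_i}-\alpha\chi_{u_i})-f_1(x)\bigr)+\sum_{i=1}^k\bigl(f_2(x+\alpha\chi_{w_i}-\alpha\chi_{u_{i+1}})-f_2(x)\bigr).\tag{2.1}$$
We consider three conditions on $x$.

**(CYC)** $L(C)\ge0$ for every cycle $C$.

**(LOC)** $f(x+\alpha d)\ge f(x)$ for every $d\in\{-1,0,1\}^V$.

**(W)** No cycle $C$ satisfies both $L(C)<0$ and $f(x+\alpha d_C)<f(x)$.

Condition (CYC) is the hypothesis of [11, Theorem 2.17], and (LOC) is the hypothesis of [7, Theorem 5.1]. Each of them implies (W).

**Remark 2.3** For $\alpha\ge2$, neither of (CYC) and (LOC) implies the other. Let $V=\{u_1,u_2,w_1,w_2\}$, $e_{ij}=\chi_{w_i}-\chi_{u_j}$ and $x=\mathbf 0$. In both examples below, $f_1(z)=-z(w_1)$ with domain $D_1$, and $f_2=0$ with domain $D_2$. All coefficients are integers.

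(a) The set $E=\{\mathbf 0,e_{11},e_{12},e_{21},e_{22}\}$ is M-convex, being a translate of the set of bases of a matroid of rank two. Take
$$D_1=E+\{\lambda_1e_{11}+\lambda_2e_{22}\mid 0\le\lambda_i\le\alpha-1\},\qquad D_2=\{\mu_1e_{12}+\mu_2e_{21}\mid0\le\mu_i\le\alpha\}.$$
The cycle $(u_1,w_1,u_2,w_2)$ has length $-\alpha$, so (CYC) fails. Every $z\in D_1$ satisfies $|z(w_1)+z(u_1)|\le1$ and $z(w_1)+z(w_2)\le2\alpha-1$. These inequalities exclude the three nonzero points of $D_2\cap\alpha\mathbf Z^V$, so (LOC) holds.

(b) Take $D_1=D_2=\{\sum_{i,j}\lambda_{ij}e_{ij}\mid0\le\lambda_{ij}\le\alpha-1\}$. Every cycle has length $+\infty$, so (CYC) holds. The point $\alpha(e_{11}+e_{22})=(\alpha-1)(e_{11}+e_{22})+e_{12}+e_{21}$ violates (LOC).

### 2.3 Proximity Theorems

The following is our main result.

**Theorem 2.4** (exact M₂-proximity theorem) *Let $f_1,f_2:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ be M-convex, where $n=|V|\ge2$. Let $f=f_1+f_2$ and let $\alpha$ be a positive integer. If $x^\alpha\in\operatorname{dom}f$ satisfies* (W), *then $f$ has a minimizer $x^*$ with*
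$$\|x^*-x^\alpha\|_\infty\le\left(\left\lfloor\frac{(n-1)^2}{4}\right\rfloor+1\right)(\alpha-1).\tag{2.2}$$
*Moreover, for every minimizer $y$ of $f$, such an $x^*$ exists in $B(x^\alpha,y)$.*

Since (LOC) implies (W), we obtain a statement in which the summands do not appear.

**Corollary 2.5** *Let $f$ be an M₂-convex function of $n\ge2$ variables. If $x^\alpha\in\operatorname{dom}f$ satisfies $f(x^\alpha)\le f(x^\alpha+\alpha d)$ for all $d\in\{-1,0,1\}^V$, then $f$ has a minimizer $x^*$ satisfying* (2.2).

Theorem 2.4 follows from a finer estimate, which depends on the numbers of increasing and decreasing coordinates.

**Theorem 2.6** *Under the assumptions of Theorem 2.4, let $y$ be the unique minimizer of $f$ on $B(x^\alpha,y)$. Put $P=\operatorname{supp}^+(y-x^\alpha)$, $N=\operatorname{supp}^-(y-x^\alpha)$, $m=|P|$ and $l=|N|$. Then*
$$|y(v)-x^\alpha(v)|\le\begin{cases}(m(l-1)+1)(\alpha-1)&(v\in P),\\ (l(m-1)+1)(\alpha-1)&(v\in N).\end{cases}\tag{2.3}$$

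**Remark 2.7** The bound (2.2) is attained for all $n\ge2$ and $\alpha\ge1$, at a point satisfying both (CYC) and (LOC). The construction adds further exchange directions to the example of [11, Remark 2.19].

Partition $V$ into nonempty sets $P$ and $N$ of sizes $m$ and $l$. Fix $v\in P$ and $h\in N$, and put $P'=P\setminus\{v\}$ and $N'=N\setminus\{h\}$. Let $\beta=\alpha-1$ and $K=(m(l-1)+1)\beta$. With integer coefficients, define
$$D_1=\Bigl\{\sum_{w\in P}\sum_{u\in N'}\lambda_{wu}(\chi_w-\chi_u)+\lambda(\chi_v-\chi_h)\Bigm|0\le\lambda_{wu}\le\beta,\ 0\le\lambda\le K\Bigr\},$$
$$D_2=\Bigl\{\sum_{w\in P'}\mu_w(\chi_w-\chi_h)+\sum_{u\in N'}\nu_u(\chi_v-\chi_u)+\mu(\chi_v-\chi_h)\Bigm|0\le\mu_w,\nu_u\le K,\ 0\le\mu\le\beta\Bigr\}.$$
Both sets are Minkowski sums of M-convex segments. Let $f_1(z)=-z(v)$ with domain $D_1$, let $f_2=0$ with domain $D_2$, and let $x^\alpha=\mathbf 0$.

For $u\ne w$, the vector $\alpha(\chi_w-\chi_u)$ can lie in $D_1$ only if $(u,w)=(h,v)$, and $\alpha(\chi_v-\chi_h)\notin D_2$. Hence every cycle has infinite length, and (CYC) holds.

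To verify (LOC), we show that
$$z\in D_1\cap D_2\cap\alpha\mathbf Z^V,\quad z(v)\le\alpha\quad\Longrightarrow\quad z=\mathbf 0.\tag{2.4}$$
The coefficient $\mu=-z(h)-z(P')$ is a multiple of $\alpha$, so $\mu=0$. Thus $-z(N')=z(v)\in\{0,\alpha\}$. If this value is $0$, then all $\lambda_{wu}$ and $\lambda$ vanish, and $z=\mathbf 0$. Otherwise $z$ has exactly one nonzero coordinate $u$ in $N'$, and $z(u)=-\alpha$. For $w\in P'$ we then have $z(w)=\lambda_{wu}\le\beta$, so $\lambda_{wu}=0$. This forces $\lambda_{vu}=\alpha$, which is not allowed.

Finally, the choices
$$\lambda_{wu}=\beta,\quad\lambda=((m-1)(l-1)+1)\beta\qquad\text{and}\qquad\mu_w=(l-1)\beta,\quad\nu_u=m\beta,\quad\mu=\beta$$
represent the same point, and its $v$-coordinate is $K$. So every minimizer $x^*$ has $x^*(v)\ge K$. For $m=\lceil(n-1)/2\rceil$ we have $K=c_n(\alpha-1)$.

**Remark 2.8** A function $g$ on $\mathbf Z^V$ is *M$^\natural$-convex* if it becomes M-convex after one adjoins a coordinate constrained to equal $-x(V)$. For a sum of two M$^\natural$-convex functions of $n$ variables, (LOC) therefore yields the bound $c_{n+1}(\alpha-1)=(\lfloor n^2/4\rfloor+1)(\alpha-1)$. This is also exact. Take the example of Remark 2.7 on $n+1$ elements and project out the coordinate $h$; then (LOC) still holds by (2.4).

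## 3 Proofs

We first deduce Theorem 2.4 from Theorem 2.6. We then prove four lemmas on a single M-convex function and use them to prove Theorem 2.6.

### 3.1 Proof of Theorem 2.4

Let $y'\in\operatorname{dom}f$. Among the minimizers of $f$ on $B(x^\alpha,y')$, choose $y$ with $\|y-x^\alpha\|_1$ smallest. Then $f(y)\le f(y')$, and $y$ is the unique minimizer of $f$ on $B(x^\alpha,y)$.

In Theorem 2.6 we have $m+l\le n$. So both $m(l-1)$ and $l(m-1)$ are at most $\lfloor(n-1)^2/4\rfloor$, and $\|y-x^\alpha\|_\infty\le c_n(\alpha-1)$. Since $y'$ was arbitrary, a minimizer of $f$ on the finite set defined by (2.2) is a global minimizer. Taking $y'$ to be a minimizer gives the last assertion. ∎

### 3.2 Lemmas on Restricted Minimizers

Fix $y\in\mathbf Z^V$ with no zero coordinate, and put $P=\operatorname{supp}^+(y)$ and $N=\operatorname{supp}^-(y)$. Call an M-convex function $g$ *normalized* if

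- $\{\mathbf 0,y\}\subseteq\operatorname{dom}g\subseteq B(\mathbf 0,y)$ and $g(\mathbf 0)=0$;
- $g$ is injective on $\operatorname{dom}g$, and $y$ is its minimizer.

In this subsection $g$ is normalized. Every $z\in\operatorname{dom}g$ is then nonnegative on $P$ and nonpositive on $N$, and $z(V)=0$.

For $Y\subseteq V$, let $\sigma_g(Y)$ be the unique minimizer of $g$ among the points that vanish outside $Y$. For $X\subseteq V$ put
$$s_g(w,X)=\sigma_g(\{w\}\cup(X\cap N))\quad(w\in P),\qquad s_g(u,X)=\sigma_g(\{u\}\cup(X\cap P))\quad(u\in N).$$
Thus $s_g(a,X)$ is the best point obtained from $\mathbf 0$ by exchanges between $a$ and elements of $X$ on the opposite side. Exchanges through one fixed element also underlie the proof of the M-proximity theorem in [6].

**Lemma 3.1** *Let $s=\sigma_g(Y)$, and let $z\in\operatorname{dom}g$ vanish on $N\setminus Y$. If $u\in N$ and $z(u)>s(u)$, then there is $a\in Y$ with $z(a)<s(a)$ and $g(z-\chi_u+\chi_a)<g(z)$.*

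*Proof.* By (M-EXC), some $a$ with $z(a)<s(a)$ satisfies
$$g(z)+g(s)\ge g(z-\chi_u+\chi_a)+g(s+\chi_u-\chi_a).$$
We have $u\in Y$ because $s(u)<0$. If $a\in P$ then $s(a)>0$, and if $a\in N$ then $z(a)<0$. In both cases $a\in Y$. Hence $s+\chi_u-\chi_a$ vanishes outside $Y$, so its value exceeds $g(s)$. ∎

**Lemma 3.2** (simultaneous exchange) *Let $X\subseteq V$ and $k\ge1$. Let $w_1,\dots,w_k\in P$ and $u_1,\dots,u_k\in N$ be distinct, and suppose that $s_i=s_g(w_i,X)$ satisfies $s_i(u_i)\le-\alpha$ for each $i$. Then*
$$g\Bigl(\alpha\sum_{i=1}^k(\chi_{w_i}-\chi_{u_i})\Bigr)<0.$$

*Proof.* Denote the displayed point by $z^*$. Let $D$ be the set of points of $\operatorname{dom}g$ that vanish on $N\setminus X$, and put
$$\Phi(p)=\max_{z\in D}\{\langle p,z\rangle-g(z)\}.$$
Then $\Phi\ge0$ because $\mathbf 0\in D$. The restriction of $g$ to $D$ is M-convex. Each $u_i$ lies in $X$, so $z^*$ vanishes on $N\setminus X$. Theorem 2.1 gives
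$$g(z^*)=\sup_p\{\langle p,z^*\rangle-\Phi(p)\}.\tag{3.1}$$

Let $\delta>0$ be the smallest difference between two distinct finite values of $g$. Fix $p\in\mathbf R^V$. For $\tau\in\mathbf R$ define
$$p_\tau(w)=p(w)\quad(w\in P),\qquad p_\tau(u)=\max\{p(u),\tau\}\quad(u\in N),$$
and put $I(\tau)=\{i\mid p(u_i)<\tau<p(w_i)+\delta\}$.

Let $z\in D$ attain $\Phi(p_\tau)$. We claim that $z(u_i)\le-\alpha$ for all $i\in I(\tau)$. Otherwise $z(u_i)>s_i(u_i)$ for some $i\in I(\tau)$. Lemma 3.1 then gives $a\in\{w_i\}\cup(X\cap N)$ such that $z'=z-\chi_{u_i}+\chi_a$ lies in $D$ and $g(z')\le g(z)-\delta$. On the other hand,
$$\langle p_\tau,z'-z\rangle=p_\tau(a)-\tau>-\delta.$$
This contradicts the choice of $z$ and proves the claim.

The function $H(\tau)=\Phi(p_\tau)$ is continuous and piecewise linear. For all but finitely many $\tau$, with $z$ a maximizer as above,
$$H'(\tau)=\sum_{u\in N:\ p(u)<\tau}z(u)\le-\alpha|I(\tau)|.$$
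Integrate from $\tau_0=\min_ap(a)$ to $\tau_1=\max_ap(a)+\delta$. Since $H(\tau_0)=\Phi(p)$ and $H(\tau_1)\ge0$, we get
$$\Phi(p)\ge\alpha\sum_{i=1}^k(p(w_i)+\delta-p(u_i))^+\ge\langle p,z^*\rangle+k\alpha\delta.$$
By (3.1), $g(z^*)\le-k\alpha\delta<0$. ∎

The next lemma bounds $y$ across a cut. The two comparisons in its proof are forms of the known substitutability and complementarity properties of discrete convex functions (compare [3]).

**Lemma 3.3** *Let $T\subseteq P$ and $X\subseteq V$. For each $w\in T$, let $X\subseteq X_w\subseteq V$ and $s_w=s_g(w,X_w)$. Then*
$$y(T)+y(N\setminus X)\le\sum_{w\in T}s_w(w).\tag{3.2}$$
*In particular, the $w$-coordinate of $s_g(w,V)$ equals $y(w)$ for every $w\in P$.*

*Proof.* Put $z=\sigma_g(P\cup X)$. Suppose that $z(u)>y(u)$ for some $u\in X\cap N$. Lemma 3.1 with $Y=V$ gives $a$ with $z(a)<y(a)$ and $g(z-\chi_u+\chi_a)<g(z)$. Here $a\in P$, since $z\ge y$ on $N$. This contradicts the definition of $z$. Hence $z=y$ on $X\cap N$, and
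$$z(T)=-y(X\cap N)-z(P\setminus T)\ge-y(X\cap N)-y(P\setminus T)=y(T)+y(N\setminus X).$$

It remains to show that $z(w)\le s_w(w)$ for $w\in T$. If not, (M-EXC) gives $a$ with $z(a)<s_w(a)$ and
$$g(z)+g(s_w)\ge g(z-\chi_w+\chi_a)+g(s_w+\chi_w-\chi_a).$$
Since $s_w$ vanishes on $P\setminus\{w\}$, we have $a\in N$. Then $z(a)<0$, so $a\in X\subseteq X_w$. The two points on the right therefore obey the support constraints defining $z$ and $s_w$, respectively. Their values exceed $g(z)$ and $g(s_w)$, a contradiction.

For the last assertion, take $T=\{w\}$ and $X=V$, and use $\operatorname{dom}g\subseteq B(\mathbf 0,y)$. ∎

**Lemma 3.4** *Let $v\in P$, $u\in N$, $s=s_g(v,V)$ and $z\in\operatorname{dom}g$. If*
$$z(u)-s(u)>\sum_{b\in N\setminus\{u\}}(s(b)-z(b))^+,\tag{3.3}$$
*then $g(z+\chi_v-\chi_u)<g(z)$.*

*Proof.* We use induction on the right-hand side of (3.3). Lemma 3.1 gives $a\in\{v\}\cup N$ with $z(a)<s(a)$ such that $z'=z-\chi_u+\chi_a$ satisfies $g(z')<g(z)$. If $a=v$ we are done. This is the only possibility when the right-hand side is zero.

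If $a\in N$, replacing $z$ by $z'$ lowers both sides of (3.3) by one. By induction, $z''=z'+\chi_v-\chi_u$ satisfies $g(z'')<g(z')$. We have $v\in\operatorname{supp}^+(z''-z)$ and $\operatorname{supp}^-(z''-z)=\{u\}$. So (M-EXC) gives
$$g(z'')+g(z)\ge g(z')+g(z+\chi_v-\chi_u),$$
and the assertion follows. ∎

The function $z\mapsto g(-z)$ is normalized with respect to $-y$. Hence the lemmas have reflected forms in which $P$ and $N$ change places. In particular, the conclusion of Lemma 3.2 also holds if the $w_i$-coordinate of $s_g(u_i,X)$ is at least $\alpha$ for every $i$. The reflected form of (3.2) is
$$-y(T)-y(P\setminus X)\le\sum_{u\in T}|s_u(u)|,\tag{3.4}$$
where $T\subseteq N$, $X_u\supseteq X$ and $s_u=s_g(u,X_u)$.

### 3.3 Proof of Theorem 2.6

We may assume that $x^\alpha=\mathbf 0$, $f_1(\mathbf 0)=f_2(\mathbf 0)=0$ and $y\ne\mathbf 0$. Condition (W) is preserved by the reflection $z\mapsto-z$ and by interchanging $f_1$ and $f_2$, as one sees by traversing cycles backwards. So it suffices to prove (2.3) for a fixed $v\in P$. Put $\beta=\alpha-1$.

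**Normalization.** Restrict $f_1$ and $f_2$ to $B(\mathbf 0,y)$. This can only raise function values and leaves those at $\mathbf 0$ unchanged, so (W) persists. Delete the coordinates on which $y$ vanishes. Then $V=P\cup N$.

The function $\|z\|_1$ is linear on $B(\mathbf 0,y)$. For small $\eta>0$, the point $y$ still minimizes $f(z)+2\eta\|z\|_1$. Apply Theorem 2.2 to the M-convex functions $f_1+\eta\|\cdot\|_1$ and $f_2+\eta\|\cdot\|_1$, obtaining $q$. Every other point $z$ of the box has $\|z\|_1<\|y\|_1$. Hence $y$ is the unique minimizer of both
$$g_1=f_1[-q]\qquad\text{and}\qquad g_2=f_2[+q].$$
A small generic perturbation of $q$ keeps this property and makes both functions injective on their finite domains. So $g_1$ and $g_2$ are normalized. Their sum is $f$, and the terms in $q$ cancel in (2.1). Thus (W) holds for the pair $(g_1,g_2)$.

For $i=1,2$, let $N_i$ be the set of $u\in N$ at which $s_{g_i}(v,V)$ is at most $-\alpha$. If $u\in N_1\cap N_2$, then Lemma 3.2 with $k=1$ shows that the cycle $(u,v)$ violates (W). Hence $N_1\cap N_2=\emptyset$. Interchanging $g_1$ and $g_2$ if necessary, we assume
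$$2|N_1|\le l.\tag{3.5}$$

**A family of acyclic digraphs.** For $X\subseteq V$ define
$$s_a^X=\begin{cases}s_{g_1}(a,X)&(a\in P),\\ s_{g_2}(a,X)&(a\in N).\end{cases}$$
Let $G_X$ be the digraph on $V$ with an arc $a\to b$ whenever $b\ne a$ and $|s_a^X(b)|\ge\alpha$. Every arc joins the two sides $P$ and $N$ and has its head in $X$.

Let $\deg_X(a)$ be the number of elements of $X$ on the side opposite to $a$. A *sink* is a vertex with no outgoing arc. Since $s_a^X(V)=0$,
$$a\text{ is a sink of }G_X\quad\Longrightarrow\quad|s_a^X(a)|\le\beta\deg_X(a).\tag{3.6}$$

**Claim 1:** $G_X$ is acyclic for every $X\subseteq V$.

A simple directed cycle in $G_X$ can be labeled so that its arcs are $w_i\to u_i$ and $u_{i+1}\to w_i$ for $i=1,\dots,k$, with $w_i\in P$ and $u_i\in N$. Let $C=(u_1,w_1,\dots,u_k,w_k)$. Lemma 3.2 and its reflected form, applied to single arcs, show that all $2k$ terms of $L(C)$ are negative. Applied to all the arcs $w_i\to u_i$ together, the lemma gives $g_1(\alpha d_C)<0$. Applied to all the arcs $u_{i+1}\to w_i$ together, its reflected form gives $g_2(\alpha d_C)<0$. This contradicts (W) and proves Claim 1.

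In particular $G_V$ has a sink $a$. Lemma 3.3 (or its reflected form) and (3.6) give $1\le|y(a)|\le\beta\deg_V(a)$. Hence $\beta\ge1$.

From now on suppose, contrary to (2.3), that
$$y(v)>(m(l-1)+1)\beta=(l+(l-1)(m-1))\beta.\tag{3.7}$$

**Choice of a partner for $v$.** Put $t(u)=-s_v^V(u)\ge0$ for $u\in N$. Then $N_1=\{u\mid t(u)\ge\alpha\}$, and $t(N)=y(v)$ by Lemma 3.3. Let $u^*$ maximize $t$. By (3.7) we have $t(N)>l\beta$, so $u^*\in N_1$.

**Claim 2:** For every $R\subseteq N\setminus\{u^*\}$ with $|R|\le m-1$,
$$t(u^*)\ge\alpha+\sum_{b\in R}(\alpha-t(b))^+.$$

Put $j=|N_1|\ge1$ and $\omega=\sum_{b\in R\setminus N_1}(\beta-t(b))$. Then $0\le\omega\le(m-1)\beta$, and the sum in the claim equals $\omega+|R\setminus N_1|$. If the claim fails, then $t(u^*)\le\beta+\omega+m-1$. Consequently
$$\begin{aligned}y(v)=t(N_1)+t(N\setminus N_1)&\le j(\beta+\omega+m-1)+(l-j)\beta-\omega\\&=l\beta+j(m-1)+(j-1)\omega\\&\le\bigl(l+(2j-1)(m-1)\bigr)\beta,\end{aligned}$$
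where the last step uses $\beta\ge1$. By (3.5), this contradicts (3.7). Claim 2 follows.

**Deletion of sinks.** Start with $X=V\setminus\{u^*\}$. As long as some $a\in X\setminus\{v\}$ is a sink of $G_X$, record $X_a=X$ and delete $a$ from $X$. From here on, $X$ denotes the final set, and we put $X_{u^*}=X_v=X$.

Every element of $X\setminus\{v\}$ has an outgoing arc in $G_X$, and all arcs end in $X$. By Claim 1, $v$ is a sink of $G_X$, and there is a directed path to $v$ from every element of $X$.

**Claim 3:** $u^*$ is a sink of $G_X$.

Otherwise $G_X$ contains a simple directed path
$$u^*=u_k\to w_{k-1}\to u_{k-1}\to\cdots\to w_1\to u_1\to w_k=v,$$
where $1\le k\le m$. For $k=1$ this is the single arc $u^*\to v$. Let $C=(u_1,w_1,\dots,u_k,w_k)$.

Every term of $L(C)$ is negative by Lemma 3.2 and its reflected form. For the term $g_1(\alpha\chi_v-\alpha\chi_{u^*})$ we use $u^*\in N_1$, and for the other terms we use the arcs of the path. The path contains all $k$ arcs $u_{i+1}\to w_i$, so also $g_2(\alpha d_C)<0$.

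To evaluate $g_1(\alpha d_C)$, put
$$z_r=\alpha\sum_{i=1}^{k-1}(\chi_{w_i}-\chi_{u_i})+r(\chi_v-\chi_{u^*})\qquad(r=0,1,\dots,\alpha).$$
We have $g_1(z_0)\le0$, by Lemma 3.2 if $k\ge2$ and trivially if $k=1$. Let $s=s_v^V$ and $R=\{u_1,\dots,u_{k-1}\}$. For $0\le r<\alpha$, Claim 2 gives
$$z_r(u^*)-s(u^*)=t(u^*)-r>\sum_{b\in R}(\alpha-t(b))^+=\sum_{b\in N\setminus\{u^*\}}(s(b)-z_r(b))^+.$$
Applying Lemma 3.4 for $r=0,\dots,\alpha-1$ in turn, we obtain
$$g_1(\alpha d_C)=g_1(z_\alpha)<g_1(z_0)\le0.$$
Thus $C$ violates (W), and Claim 3 follows.

**Counting.** Let $A=(V\setminus X)\cup\{v\}$. Each $a\in A$ is a sink of $G_{X_a}$, and $X_a\supseteq X$. Apply (3.2) to $g_1$ with $T=(P\setminus X)\cup\{v\}$, and apply (3.4) to $g_2$ with $T=N\setminus X$. When the two inequalities are added, the terms $y(P\setminus X)$ and $y(N\setminus X)$ cancel. With (3.6) we get
$$y(v)\le\beta\sum_{a\in A}\deg_{X_a}(a).\tag{3.8}$$

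The sum counts the pairs $\{a,b\}$ with $a\in A$, $b\in X_a$, and $a,b$ on opposite sides. No pair is counted twice. To see this, list $A$ with the deleted elements first, in order of deletion, followed by $u^*$ and then $v$. Then $X_a$ contains no element that precedes $a$ in the list.

There are $ml$ pairs with one element on each side. Every $w\in P\setminus\{v\}$ belongs to a pair that is not counted:

- If $w\notin X$, then $\{w,u^*\}$ is not counted, because $u^*\notin X_w$ and $w\notin X_{u^*}$.
- If $w\in X$, then $G_X$ has an arc $w\to u$ with $u\in X\cap N$. Neither $w$ nor $u$ lies in $A$, so $\{w,u\}$ is not counted.

Hence (3.8) gives $y(v)\le(ml-(m-1))\beta$. This contradicts (3.7) and completes the proof. ∎
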